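\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\ve}{\varepsilon}

\title{The additivity defect of positive sets\\ in finite-dimensional SSD spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c t and Csetnek showed that the biggest enlargement $E^A$ of a maximally $q$-positive set $A$ satisfies $q(b^1-b^2)\geq-(\ve_1+\ve_2+2\kappa\sqrt{\ve_1\ve_2})$ for $b^i\in E^A(\ve_i)$, with $\kappa=1$. We study how far $\kappa$ can be lowered by a good choice of $A$ in a finite-dimensional SSD space of signature $(p,r)$. Every $A$ requires $\kappa\geq1-32(p+1)/(p+r+2)$. In particular, if $r>31p+30$, then $E^A$ is never additive and $A$ never has a unique representative function. Self-similar bending of a plane shows that the best possible value of $1-\kappa$ has exactly the order $p/r$ for $p\leq r\leq pe^p$. For all $r\geq p\geq1$ it has the order $(p/r)^{1+2/p}$, up to a factor $(1+\ln(r/p))^2$.

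\section{Introduction}

Positive sets in \emph{symmetrically self-dual (SSD) spaces} are due to Simons \cite{S07,S08}. They generalize monotone sets, with an arbitrary quadratic form $q$ in place of the duality product. Bo\c t and Csetnek \cite{BC} brought the theory of enlargements of \cite{BS,Sv} to this setting. For a maximally $q$-positive subset $A$ of a Banach SSD space, they proved that each member $E$ of their family $\E_c(A)$ of closed enlargements satisfies
\begin{equation}\label{main}
q(b^1-b^2)\geq-\big(\ve_1+\ve_2+2\kappa\sqrt{\ve_1\ve_2}\big)\quad\mbox{for all }b^1\in E(\ve_1),\ b^2\in E(\ve_2)
\end{equation}
with $\kappa=1$ (see also \cite{BS} and \cite[Lemma 1.6]{S08}). They also proved that the smallest member is \emph{additive}, that is, it satisfies \eqref{main} with $\kappa=0$.

For monotone operators the case $\kappa=0$ has received considerable attention. Families of additive enlargements are constructed in \cite{BMRT}. The biggest enlargement is additive for skew operators \cite{BI}, and for normal cone operators and subdifferentials of sublinear functions \cite{BBBRW}. In finite dimensions this property means that there is only one representative function, and Armeniakos and Daniilidis \cite{AD} have characterized the subdifferentials which have it. The duality product on $\R^p\times\R^p$ has equally many positive and negative squares. General quadratic forms are treated in \cite{GMS,KS}, but we know of no earlier result relating the constant in \eqref{main} to the signature.

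We show that the signature alone forces the biggest enlargement away from additivity, and we estimate this effect from both sides. Let $\kappa(A)$ be the least $\kappa\geq0$ for which the biggest enlargement of $A$ satisfies \eqref{main}. Let $\kappa_{p,r}$ be the infimum of $\kappa(A)$ over all maximally $q$-positive sets, when $q$ has $p$ positive and $r$ negative squares.

Section 2 collects the tools and expresses $\kappa(A)$ through a convex cone. There we also note that $\kappa_{p,r}=0$ for $r\leq p$.

Section 3 contains the lower bounds. By Gaussian comparison we prove that
$$\kappa_{p,r}\geq1-\frac{32(p+1)}{p+r+2}.$$
So the largest $r$ which admits a set with a unique representative function lies between $p$ and $31p+30$. A second bound is stronger when $r$ is exponentially large in $p$.

Section 4 contains the examples. Together with Section 3 they give, for $r\geq p\geq1$, $\rho=r/p$ and absolute constants $c,C>0$,
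\begin{equation}\label{twosided}
c\,\rho^{-1-2/p}\Big(1+\frac{\ln\rho}{p}\Big)^{-2}\leq1-\kappa_{p,r}\leq C\min\big\{\rho^{-1},\,p^2\rho^{-1-2/p}\big\}.
\end{equation}
For $r=p$ the construction yields strictly monotone homeomorphisms of $\R^p$ which satisfy \eqref{main} with one constant $\kappa<1$ for all $p$.

\section{Preliminary notions and results}

We write $x\cdot y$ and $|x|$ for the Euclidean product and norm, and $\Pb$ and $\Ex$ for probability and expectation. The letters $c,C$ denote positive absolute constants which may change from line to line.

Throughout, $p,r\geq1$ and $B=\R^{p,r}$ is the space $\R^p\times\R^r$ with
$$\lfloor(x,y),(x',y')\rfloor=x\cdot x'-y\cdot y',\qquad q(b)=\tfrac12\lfloor b,b\rfloor.$$
Every finite-dimensional SSD space with an indefinite form is of this type after its kernel has been factored out. A nonempty set $A\subseteq B$ is \emph{$q$-positive} if $q(a-a')\geq0$ for all $a,a'\in A$. By Kirszbraun's extension theorem, the \emph{maximally} $q$-positive sets are exactly the graphs of the nonexpansive maps $g:\R^p\to\R^r$. For $r=p$ the coordinates $(x+x^*,x-x^*)/\sqrt2$ identify them with the maximal monotone operators on $\R^p$. The biggest enlargement of $A$ is (cf. \cite{BC})
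$$E^A(\ve)=\{b\in B:q(b-a)\geq-\ve\mbox{ for all }a\in A\},\qquad\ve\geq0.$$

\begin{definition}
The \textbf{additivity defect} $\kappa(A)$ of a maximally $q$-positive set $A$ is the least $\kappa\geq0$ such that $E=E^A$ satisfies \eqref{main} for all $\ve_1,\ve_2\geq0$. Its infimum over all such $A\subseteq\R^{p,r}$ is denoted by $\kappa_{p,r}$.
\end{definition}

\begin{remark}\label{rem}
By \cite[Section 4]{BC} we have $\kappa(A)\leq1$. It is also shown there that $E^A$ is additive if and only if $\Phi_A^@\leq\Phi_A$. Here $\Phi_A$ is the smallest representative function of $A$, and $^@$ is conjugation with respect to $\lfloor\cdot,\cdot\rfloor$. In $\R^{p,r}$ the function $\Phi_A^@$ coincides with the biggest representative function ${}^*\Theta_A$. Hence $\kappa(A)=0$ if and only if $A$ has a unique representative function.
\end{remark}

\begin{example}\label{ex}
Let $r\leq p$ and let $A$ be the graph of the projection $g$ onto the first $r$ coordinates. Take $b=(x,y)$ with $e:=g(x)-y\neq0$. The points $a_\tau=(x+\tau(e,0),g(x)+\tau e)\in A$ satisfy $2q(a_\tau-b)=-(1+2\tau)|e|^2$, which is unbounded below. So $E^A(\ve)=A$ for all $\ve$, and $\kappa(A)=0$.
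\end{example}

\begin{lemma}\label{limit}
Let the nonexpansive maps $g_n:\R^p\to\R^r$ converge locally uniformly to $g$, where $|x|-|g(x)|\to\infty$ as $|x|\to\infty$. Denote the graphs by $A_n$ and $A$. Let $\kappa\geq0$ and $\tau_n\to\infty$. If $E^{A_n}$ satisfies \eqref{main} for all $\ve_1,\ve_2\in(0,\tau_n]$, then $\kappa(A)\leq\kappa$.
\end{lemma}

\begin{proof}
Let $b=(x_0,y_0)\in E^A(\ve)$ and $\ve'>\ve$. It suffices to show that $b\in E^{A_n}(\ve')$ for large $n$. Choose $R$ with $|x|-|g(x)|\geq|x_0|+|y_0|+1$ for $|x|=R$. The function $|x|-|g_n(x)|$ is nondecreasing along rays. So for large $n$ it is at least $|x_0|+|y_0|$ whenever $|x|\geq R$, and then $q(b-(x,g_n(x)))\geq0$. For $|x|\leq R$ we use the uniform convergence.
\end{proof}

The next statement explains why the sets of Section 4 have to be irregular.

\begin{proposition}\label{diff}
Let $A$ be the graph of a nonexpansive map $g:\R^p\to\R^r$. If $g$ is differentiable at some point $x$ and $\|g'(x)\|<1$, then $\kappa(A)=1$.
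\end{proposition}

\begin{proof}
The defect is invariant under translations and dilations. Lemma \ref{limit}, applied to the blow-ups at $x$, gives $\kappa(X)\leq\kappa(A)$ for the graph $X$ of $g'(x)$. Take $b\neq0$ with $\lfloor b,X\rfloor=\{0\}$ and put $\ve=-q(b)>0$. Then $\pm b\in E^X(\ve)$ and $q(2b)=-4\ve$, so $\kappa(X)=1$.
\end{proof}

We now homogenize the map used in \cite{Sv,BC} to turn the transportation formula into convexity. On $V=B\times\R\times\R$ put
$$[(b,\alpha,\beta),(b',\alpha',\beta')]=\alpha\beta'+\alpha'\beta-\lfloor b,b'\rfloor,\qquad Q(v)=[v,v].$$
This form has $r+1$ positive and $p+1$ negative squares. For $\Psi(b,\ve)=(b,1,q(b)+\ve)$ we have
\begin{equation}\label{lift}
[\Psi(b,\ve),\Psi(b',\ve')]=q(b-b')+\ve+\ve'.
\end{equation}
Given a maximally $q$-positive set $A$, let $\omega=(0,0,1)$ and
$$S_A=\{\Psi(a,0):a\in A\}\cup\{\omega\},\qquad K_A=\{v\in V:[v,z]\geq0\mbox{ for all }z\in S_A\}.$$
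Then $Q=0$ on $S_A$ and $S_A\subseteq K_A$. In pseudo-hyperbolic geometry such cones describe invisible domains (see \cite{GM}).

\begin{lemma}\label{cone}
Let $A\subseteq B$ be maximally $q$-positive.
\begin{enumerate}
\item[(i)] With $\kappa=\kappa(A)$ we have
\begin{gather}
2[u,u']\geq-\kappa\,(Q(u)+Q(u'))\quad\mbox{for }u,u'\in K_A,\label{k1}\\
(1-\kappa)Q(v)\leq(1+\kappa)Q(m)\quad\mbox{whenever }m\pm v\in K_A.\label{k2}
\end{gather}
\item[(ii)] Let $\Lambda\geq1$. Suppose that $Q(v)\leq2\Lambda\ve$ whenever $0<\ve\leq1$ and $\Psi(b,\ve)\pm v\in K_A$. Then $E^A$ satisfies \eqref{main} with $\kappa=\frac{\Lambda-1}{\Lambda+1}$ for all $\ve_1,\ve_2\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{lift} and maximality, $\Psi(b,\ve)\in K_A$ if and only if $\ve\geq0$ and $b\in E^A(\ve)$. The positive multiples of these vectors are the elements of $K_A$ with $\alpha>0$. They are dense in $K_A$, because $\alpha=[v,\omega]\geq0$ on $K_A$. For them \eqref{main} reads $[u,u']\geq-\kappa\sqrt{Q(u)Q(u')}$, which implies \eqref{k1}. Taking $u=m+v$ and $u'=m-v$ gives \eqref{k2}.

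(ii) Since $\omega\in K_A$, the hypothesis extends to $\ve=0$. Let $b^i\in E^A(\ve_i)$. Choose $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=2$ and $\lambda_1^2\ve_1=\lambda_2^2\ve_2$, and put $u^i=\lambda_i\Psi(b^i,\ve_i)$. Then
$$\tau:=Q(u^1)=Q(u^2)=2\lambda_1\lambda_2\sqrt{\ve_1\ve_2}\leq2.$$
We must show that $[u^1,u^2]\geq-\kappa\tau$, and may assume $[u^1,u^2]<0$. Then $\frac12(u^1+u^2)=\Psi(b,\ve)$ with $4\ve=\tau+[u^1,u^2]\in[0,2]$. The hypothesis for $v=\frac12(u^1-u^2)$ gives $\tau-[u^1,u^2]\leq\Lambda(\tau+[u^1,u^2])$, as required.
\end{proof}

We shall use three known inequalities, in which $G$ is a standard Gaussian vector in $\R^n$.
\begin{enumerate}
\item[(G1)] (Harg\'e \cite{H}) If $Y$ has a log-concave density with respect to the law of $G$, then $\Ex h(Y-\Ex Y)\leq\Ex h(G)$ for every convex $h:\R^n\to\R$.
\item[(G2)] (\v Sid\'ak \cite{Si}) $\Pb(|G\cdot w_i|\leq\tau_i\mbox{ for all }i)\geq\prod_i\Pb(|G\cdot w_i|\leq\tau_i)$ for any countable family of vectors $w_i$ and numbers $\tau_i>0$.
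\item[(G3)] (Karlin, Proschan and Barlow \cite{KPB}) A nonnegative random variable $\xi$ with a log-concave density satisfies $\Ex\xi^2\leq2(\Ex\xi)^2$.
\end{enumerate}

\section{Lower bounds for the additivity defect}

In this section $A\subseteq\R^{p,r}$ is an arbitrary maximally $q$-positive set and $\kappa=\kappa(A)$.

We first pass to a cone with interior points. Let $Z$ be the orthogonal complement of $K_A$ with respect to $[\cdot,\cdot]$. By the bipolar theorem, $Z$ lies in the closed convex cone generated by $S_A$. Hence $Z\subseteq K_A\subseteq Z^\perp=\operatorname{span}K_A$. With $k=\dim Z$, the form descends to a nondegenerate form on $Z^\perp/Z$ which has
$$s=r+1-k\ \mbox{ positive and }\ t=p+1-k\ \mbox{ negative squares}.$$
Here $s,t\geq1$, since $S_A$ contains two null vectors which are not orthogonal.

Put $n=s+t$ and identify $Z^\perp/Z$ with $\R^s\times\R^t$, so that $[u,v]=u\cdot Jv$ with $J(v_+,v_-)=(v_+,-v_-)$. Let $K$ be the image of $K_A$, and let $S$ be the image of $S_A$ with $0$ removed. Then $K=\{v:[v,z]\geq0\mbox{ for all }z\in S\}$ has nonempty interior, it satisfies \eqref{k1} and \eqref{k2}, and
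\begin{equation}\label{null}
Q(z)=0,\qquad[z,z']\geq0\qquad\mbox{for all }z,z'\in S.
\end{equation}
Let $G$ be a standard Gaussian vector in $\R^n$ with density $\gamma$. Let $Y$ be $G$ conditioned on $G\in K$, and put $\mu=\Ex Y$. Since $K$ is a cone, $|Y|$ has the law of $|G|$ and is independent of $Y/|Y|$. We write $\Delta_+,\Delta_-$ for the Laplacians of $\R^s,\R^t$, and $\Box=\Delta_+-\Delta_-$.

The following lemma is an infinitesimal form of Slepian's inequality \cite{Sl}.

\begin{lemma}\label{slepian}
$\int_K\Box\varphi\geq0$ for every nonnegative Schwartz function $\varphi$ on $\R^n$.
\end{lemma}

\begin{proof}
Let $(z_i)$ be a dense sequence in $S$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. The functions $H_l(v)=\prod_{i\leq l}\vartheta(l[v,z_i])$ converge boundedly and pointwise to the characteristic function of $K$. In $\Box H_l$, each term containing $\vartheta''$ has a factor $Q(z_i)=0$. Every other term is a nonnegative multiple of some $[z_i,z_j]\geq0$. Thus $\int H_l\,\Box\varphi=\int\varphi\,\Box H_l\geq0$, and we let $l\to\infty$.
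\end{proof}

It has two consequences in which the dimension $s$ does not appear.

\begin{lemma}\label{moments}
\begin{enumerate}
\item[(i)] $|\mu|^2\leq8t$.
\item[(ii)] $\Ex(w\cdot Y_-)^2\geq1/(t+3)$ for every unit vector $w\in\R^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $P(x)=\int_K\gamma(y-x)\,dy$. Lemma \ref{slepian} gives $\Box P\geq0$, and $\Delta_-\gamma\geq-t\gamma$ gives $\Delta_-P\geq-tP$. Therefore $\Delta P=\Box P+2\Delta_-P\geq-2tP$. The function $P(x/\sqrt\tau)=\Pb(x+\sqrt\tau G\in K)$ solves the heat equation, so $\Delta P=-x\cdot\nabla P$. We obtain
$$x\cdot\nabla\ln P(x)\leq2t\quad\mbox{for all }x\in\R^n.$$
The function $\ln P(x)+\frac12|x|^2=\ln\int_Ke^{x\cdot y}\gamma(y)\,dy$ is convex and has gradient $\mu$ at $0$. By monotonicity of its gradient, $x\cdot\mu\leq2t+|x|^2$. Take $x=\mu/2$.

(ii) For $\ell(y)=w\cdot y_-$ we compute
$$\Box(\ell^2\gamma)=\big(-2+4\ell^2+\ell^2(Q-s+t)\big)\gamma.$$
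Now $Q(y)\leq|y|^2$ and $\Ex[\ell(Y)^2|Y|^2]=(n+2)\Ex\ell(Y)^2$. So Lemma \ref{slepian} gives $0\leq-2+(2t+6)\Ex\ell(Y)^2$.
\end{proof}

\begin{theorem}\label{lower1}
Every maximally $q$-positive set $A\subseteq\R^{p,r}$ satisfies
$$\kappa(A)\geq1-\frac{32(p+1)}{p+r+2}.$$
\end{theorem}

\begin{proof}
The claim is trivial for $r<p$, so let $r\geq p$. Let $\Pi$ be the Euclidean projection onto $K$ and $\alpha=\Ex|\Pi G|^2>0$. The function $|\Pi x|^2=\max_{y\in K}(2x\cdot y-|y|^2)$ is convex. By (G1), the choice $y=Y$ and Lemma \ref{moments} (i),
$$\alpha\geq\Ex|\Pi(Y-\mu)|^2\geq\Ex\big(2(Y-\mu)\cdot Y-|Y|^2\big)=n-2|\mu|^2\geq n-16t.$$
Put $u=\Pi G$ and $u'=\Pi(-JG)$. Since $x\cdot\Pi x=|\Pi x|^2$ and $-JG$ has the law of $G$, we have $\Ex\,G\cdot(u-Ju')=2\alpha$. By \eqref{k1},
$$|u-Ju'|^2=|u|^2+|u'|^2-2[u,u']\leq(1+\kappa)(|u|^2+|u'|^2).$$
The Cauchy--Schwarz inequality now gives $4\alpha^2\leq2n(1+\kappa)\alpha$. Hence $1+\kappa\geq2\alpha/n\geq2-32t/n$. Finally, $t/n\leq(p+1)/(p+r+2)$ because $r\geq p$.
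\end{proof}

Together with Remark \ref{rem} and Example \ref{ex}, this gives the following result.

\begin{corollary}\label{threshold}
If $r\leq p$, then $\R^{p,r}$ contains a maximally $q$-positive set with a unique representative function. If $r>31p+30$, then it contains none, and $E^A$ is additive for no maximally $q$-positive set $A$.
\end{corollary}

For the second bound we have to choose the coordinates with more care.

\begin{lemma}\label{position}
The identification of $Z^\perp/Z$ with $\R^s\times\R^t$ can be chosen so that $[\mu,z]\geq|z_-|/(2\sqrt{t+3})$ for all $z\in S$.
\end{lemma}

\begin{proof}
The function $F(U)=\ln\Pb(G\in UK)=\ln\int_K\gamma(Uy)\,dy$ is smooth and bounded above on the group $O(s,t)$. A right-invariant Riemannian metric on this group is complete. By Ekeland's variational principle, there are points $U$ at which $dF$ has arbitrarily small norm.

For unit vectors $\xi\in\R^s$ and $w\in\R^t$, the map $Wy=((w\cdot y_-)\xi,(\xi\cdot y_+)w)$ belongs to the Lie algebra. After replacing $K,S$ by $UK,US$, the derivative of $F(e^{\tau W}U)$ at $\tau=0$ equals $-2\Ex[(\xi\cdot Y_+)(w\cdot Y_-)]$. We may therefore assume that
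$$|\Ex[(\xi\cdot Y_+)(w\cdot Y_-)]|\leq\frac1{4(t+3)}\quad\mbox{for all unit vectors }\xi,w.$$
Scale $z\in S$ so that $|z_+|=|z_-|=1$. Expanding the square and using Lemma \ref{moments} (ii), we get $\Ex[Y,z]^2\geq1/(2(t+3))$. The variable $[Y,z]$ is nonnegative and, as a linear image of $Y$, has a log-concave density. So (G3) gives the claim.
\end{proof}

\begin{theorem}\label{lower2}
Every maximally $q$-positive set $A\subseteq\R^{p,r}$ satisfies
$$\kappa(A)\geq1-Cp^3r^{-1-2/p}.$$
\end{theorem}

\begin{proof}
If $r<4\cdot12^p$, then $r^{-2/p}\geq48^{-2}$ and Theorem \ref{lower1} suffices. Otherwise $s\geq r/2$ and $\sigma:=12(4/r)^{1/p}\leq1$. Take the coordinates of Lemma \ref{position}, scale the elements of $S$ so that $|z_-|=1$, and put $M=\{z_+:z\in S\}$. By \eqref{null} we have $Q(z-z')\leq0$, that is, $|z_+-z'_+|\leq|z_--z'_-|$ on $S$.

For $\delta\leq1$, comparison of volumes shows that a $\delta$-separated subset of the unit sphere of $\R^{p+1}\supseteq\R^t$ has at most $2(p+1)(1+2/\delta)^p\leq(12/\delta)^p$ points. So for $j\geq0$ the set $M$ contains a $2^{-j}\sigma$-net $M_j$ with at most $2^{jp}r/4$ points. For $j\geq1$ and $\xi\in M_j$, choose $\pi_j\xi\in M_{j-1}$ with $|\xi-\pi_j\xi|\leq2^{1-j}\sigma$.

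The orthogonal complement of $M_0$ in $\R^s$ has dimension $d\geq r/4$. Let $\Gamma$ be a standard Gaussian vector in it. By (G2), the event
$$|\Gamma\cdot(\xi-\pi_j\xi)|\leq3\sqrt p\,j\,2^{1-j}\sigma\quad\mbox{for all }j\geq1,\ \xi\in M_j$$
has probability at least $\prod_{j\geq1}(1-e^{-9pj^2/2})^{2^{jp}d}\geq2^{-d}$. By the Chernoff bound, $\Pb(|\Gamma|^2\leq d/16)\leq(e/16)^{d/2}<2^{-d}$. So the event contains a vector $v_+$ with $|v_+|^2\geq r/64$. Summing along the nets gives $|v_+\cdot\xi|\leq12\sqrt p\,\sigma$ on $\bigcup_jM_j$, and hence on $M$.

Put $v=(v_+,0)$ and $m=24\sqrt{p(t+3)}\,\sigma\mu$. Lemma \ref{position} shows that $m\pm v\in K$. By \eqref{k2} and Lemma \ref{moments} (i),
$$(1-\kappa)\,r/64\leq2|m|^2\leq Cp^3r^{-2/p}.\qedhere$$
\end{proof}

\begin{remark}
The number $\alpha$ in the proof of Theorem \ref{lower1} is the statistical dimension of $K$ in the sense of \cite{ALMT}. The use of (G2) to find a long vector in an intersection of slabs goes back to Gluskin \cite{Gl}.
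\end{remark}

\section{Positive sets with nearly minimal additivity defect}

Let $r\geq p$ and $\rho=r/p$. We construct a set which bends into all $r$ negative directions, near each of its points and at each scale. The construction is modelled on the Reifenberg flat snowflakes of Euclidean space (see \cite{DT}). Here the tangent planes may approach the null cone, so we measure each step in a norm adapted to the current tangent plane.

\begin{definition}
A \textbf{frame} is a $p$-dimensional subspace $X\subseteq B$ on which $q$ is positive definite. We write $B=X\oplus X^\perp$ with respect to $\lfloor\cdot,\cdot\rfloor$, denote the projection onto $X$ by $\pi_X$, and define a Euclidean norm by $\|x+y\|_X^2=2q(x)-2q(y)$ for $x\in X$, $y\in X^\perp$. For two frames we put $\delta(X,X')=\ln\sup_{b\neq0}\|b\|_{X'}/\|b\|_X$.
\end{definition}

Clearly $|\lfloor b,b'\rfloor|\leq\|b\|_X\|b'\|_X$. Any frame $X'$ is the graph of a linear map $M':X\to X^\perp$ with $\|M'\|<1$. The singular value decomposition of $M'$ represents $X'$ as the image of $X$ under hyperbolic rotations in orthogonal planes. This shows that $\delta(X,X')=\operatorname{artanh}\|M'\|$ and that $\delta$ is a metric. If $X',X''$ are the graphs of maps $M',M''$ of norm at most $1/2$, then
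\begin{equation}\label{slope}
c\|M'-M''\|\leq\delta(X',X'')\leq C\|M'-M''\|.
\end{equation}
Indeed, the norms of $X,X',X''$ then agree up to a factor $3$. So both quantities are comparable to the largest distance from a unit vector of $X''$ to $X'$.

We call a smooth immersion $f:\R^p\to B$ \emph{admissible} if its tangent spaces $T(u)$ are frames and the Riemannian metric induced by $\lfloor\cdot,\cdot\rfloor$ is complete. The corresponding distance on $\R^p$ is denoted by $d$. The next lemma is standard.

\begin{lemma}\label{graph}
Let $f$ be admissible. For every frame $X$, the map $\pi_X\circ f$ is a diffeomorphism onto $X$ which does not decrease distances. Moreover, $2q(f(u)-f(u'))\geq d(u,u')^2$ for all $u,u'$.
\end{lemma}

\begin{proof}
The metric pulled back from $X$ dominates the induced metric and is therefore complete. So $\pi_X\circ f$ is a covering, hence a diffeomorphism, and it does not decrease distances. The image of $f$ is the graph of a map $g:X\to X^\perp$ with $\|g'\|<1$ everywhere. Thus $q(f(u)-f(u'))>0$ for $u\neq u'$. Now apply the first assertion to a frame containing $f(u)-f(u')$.
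\end{proof}

Let $L$ be a sufficiently large absolute constant. Until it is fixed in the proof of Theorem \ref{example}, the constants $C$ do not depend on $L$. Put $\nu=\lceil\rho\rceil$, let $N\geq1$ be the least integer with $L^{N-1}\geq\nu^{1/p}$, and set
$$\theta=\frac1{L^3N},\qquad\sigma_k=L^{-k}\quad(k\in\mathbb Z).$$

\begin{proposition}\label{induction}
There are admissible immersions $f_k$, with tangent spaces $T_k$ and distances $d_k$, and increasing sets $P_k\subseteq\R^p$, $k\in\mathbb Z$, with the following properties. For $k\leq0$, $f_k(u)=(u,0)$ and $P_k=\emptyset$. For all $k,u,u'$:
\begin{enumerate}
\item[(a)] $\|f_k(u)-f_{k-1}(u)\|_{T_{k-1}(u)}\leq\theta\sigma_k$, $\ \delta(T_k(u),T_{k-1}(u))\leq\theta$, and $e^{-\theta}d_{k-1}\leq d_k\leq e^\theta d_{k-1}$;
\item[(b)] $\delta(T_k(u),T_k(u'))\leq\theta\,d_k(u,u')/\sigma_k$;
\item[(c)] $f_k=f_{k-1}$ on $P_{k-1}$, and $P_k$ is $\sigma_k/4$-separated for $d_k$.
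\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(d)] For $k\geq1$, every closed $d_{k-1}$-ball of radius $5\sigma_{k-N}$ contains a point $u$ and a nonempty finite set $F\subseteq P_k$ such that, with $X=T_{k-1}(u)$,
$$\|w-\pi_Xw\|_X\leq\frac{4\sqrt\nu}{\theta\sigma_{k+1}}\max_{a\in f_k(F)}|\beta-\lfloor w,a\rfloor|\quad\mbox{for all }w\in B,\ \beta\in\R.$$
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k\geq1$ and suppose that the earlier stages have been constructed. Write $R=\sigma_{k-N}$, $\sigma=\sigma_k$ and $\eta=\theta/L$. By (a), and by (b) at stage $k-N$, the inequality $d_{k-1}(u,u')\leq5R$ implies
\begin{equation}\label{flat}
d_{k-N}(u,u')\leq6R,\qquad\delta(T_{k-1}(u),T_{k-1}(u'))\leq2(N-1)\theta+6\theta\leq6L^{-3}.
\end{equation}

\emph{Patches.} Take a maximal $4R$-separated set for $d_{k-1}$. For each of its points $u$, put $X=T_{k-1}(u)$ and use the coordinate $x=\pi_X(f_{k-1}-f_{k-1}(u))$ on $\R^p$, so that $f_{k-1}=f_{k-1}(u)+x+g(x)$. The norms below are those of $X$. We call $\{\|x\|\leq R\}$ the patch of $u$. By Lemma \ref{graph} it lies in the $d_{k-1}$-ball of radius $R$ about $u$, so different patches are at distance at least $2R$. By \eqref{flat}, \eqref{slope} and (b) at stage $k-1$, on the patch we have
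\begin{equation}\label{gbound}
\|g'\|\leq1/4,\qquad\|g''\|\leq C\theta/\sigma_{k-1}=C\eta/\sigma.
\end{equation}
All norms of derivatives are operator norms.

By comparison of volumes, a maximal $16\sigma$-separated subset of $\{\|x\|\leq R/2\}$ has at least $(L^N/32)^p\geq\nu$ points. So the patch contains $\nu$ disjoint open balls of radius $8\sigma$. Each of them contains at most one point of $P_{k-1}$, since $16\sigma<\sigma_{k-1}/4$. Each also contains two disjoint open balls of radius $4\sigma$. We thus find in the patch disjoint open balls of radius $4\sigma$, with centres $x_1,\dots,x_\nu$, which avoid $P_{k-1}$.

\emph{Bending.} Split $X^\perp$ into $\nu$ orthogonal subspaces of dimension at most $p$. Let $W_i$ be a partial isometry from $X$ onto the $i$-th one, so that $\sum_i\|W_i^*y\|^2=\|y\|^2$ for $y\in X^\perp$. Let $\chi(\xi)$ be a fixed smooth function of $\|\xi\|$, equal to $1$ for $\|\xi\|\leq2$ and to $0$ for $\|\xi\|\geq3$. Its first two derivatives are bounded independently of $p$. Let $g_i$ be the affine Taylor polynomial of $g$ at $x_i$. For $x=x_i+\sigma\xi$ with $\|\xi\|<4$ define
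$$\tilde g(x)=g(x)+\chi(\xi)\Big(g_i(x)-g(x)+\eta\sigma\big(1-\chi(2\xi)\big)W_i\xi\Big),$$
and let $\tilde g=g$ elsewhere. We obtain $f_k$ by replacing $g$ with $\tilde g$ in every patch.

By \eqref{gbound} and Taylor's formula, on the patch
$$\|\tilde g-g\|\leq C\eta\sigma,\qquad\|\tilde g'-g'\|\leq C\eta,\qquad\|\tilde g''\|\leq C\eta/\sigma.$$
In particular $\|\tilde g'\|\leq1/2$. Together with \eqref{slope}, these bounds give (a) with $C\eta$ in place of $\theta$. They also show that $T_k$ is locally $C\eta/\sigma$-Lipschitz for $d_k$ inside the patches. Where nothing has been changed, $T_k$ is locally $\eta/\sigma$-Lipschitz by (b) at stage $k-1$. Since $C\eta\leq\theta$ for large $L$, we get (a), and (b) follows by integration along curves. By (a), $f_k$ is admissible.

\emph{Marked points.} Let $\Xi$ be a maximal $1/2$-separated subset of the unit sphere of $X$. Let $F$ consist of the points with coordinates $x_i$, $x_i+\sigma\xi$ and $x_i+2\sigma\xi$, where $i\leq\nu$ and $\xi\in\Xi$. Define $P_k$ as the union of $P_{k-1}$ and the sets $F$ of all patches. The open coordinate ball of radius $\sigma/2$ about a new point lies in the patch and contains no other point of $P_k$. As $\|\tilde g'\|\leq1/2$, a curve from its centre to its boundary has length at least $\sigma/4$. The old points remain separated by (a). This proves (c).

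Every closed ball of radius $5R$ contains a whole patch. For $\xi\in\Xi$,
$$\tilde g(x_i+2\sigma\xi)-2\tilde g(x_i+\sigma\xi)+\tilde g(x_i)=2\eta\sigma W_i\xi.$$
If $m$ denotes the maximum in (d), it follows that $|\lfloor w,W_i\xi\rfloor|\leq2m/(\eta\sigma)$. Since $\Xi$ is a $1/2$-net, $\|W_i^*(w-\pi_Xw)\|\leq4m/(\eta\sigma)$. Summing the squares over $i$ gives (d), because $\eta\sigma=\theta\sigma_{k+1}$.
\end{proof}

\begin{lemma}\label{est}
The maps $f_k$ converge uniformly to a map $f$, with $f=f_k$ on $P_k$, and the set $A_*=f(\R^p)$ is maximally $q$-positive. Moreover:
\begin{enumerate}
\item[(i)] If $d_i(u,u')\leq6\sigma_i$ and $X=T_i(u)$, then
$$\|f_i(u')-f_i(u)\|_X\leq2d_i(u,u'),\qquad\|f(u')-f_i(u')\|_X\leq2\theta\sigma_i.$$
\item[(ii)] For $u\neq u'$ there is a largest integer $i=i(u,u')$ with $d_i(u,u')\leq\sigma_i$, and
$$\|f(u')-f(u)\|_{T_i(u)}\leq3\sigma_i,\qquad q(f(u')-f(u))\geq\sigma_i^2/(16L^2).$$
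\end{enumerate}
\end{lemma}

\begin{proof}
By (a), for every $i$ and $u$,
$$\sum_{k>i}\|f_k(u)-f_{k-1}(u)\|_{T_i(u)}\leq\sum_{k>i}e^{(k-1-i)\theta}\theta\sigma_k\leq\theta\sigma_i.$$
For $i=0$ this gives uniform convergence, and (c) gives $f=f_k$ on $P_k$. The set $A_*$ is $q$-positive by Lemma \ref{graph}. The $\R^p$-component of $f$ is continuous and at bounded distance from the identity, so it is onto by Brouwer's theorem. Hence $A_*$ is maximal.

(i) By (b), $\delta(T_i(\cdot),X)\leq6\theta$ along a shortest curve from $u$ to $u'$. Integration along this curve gives the first bound, and the sum above gives the second.

(ii) By (a), the ratio $d_i(u,u')/\sigma_i$ is multiplied by a factor between $L/2$ and $2L$ when $i$ increases by one. So $i(u,u')$ exists, and for this index $d_i(u,u')\geq\sigma_i/(2L)$. By (i) and Lemma \ref{graph}, the vector $b=f_i(u')-f_i(u)$ has norm at most $2\sigma_i$ and satisfies $q(b)\geq\sigma_i^2/(8L^2)$. It differs from $f(u')-f(u)$ by a vector of norm at most $4\theta\sigma_i$. This changes $q$ by at most $9\theta\sigma_i^2\leq\sigma_i^2/(16L^2)$.
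\end{proof}

\begin{proposition}\label{small}
The set $A_*$ satisfies the hypothesis of Lemma \ref{cone} (ii) with $\Lambda=C\nu L^{2N+4}\theta^{-2}$.
\end{proposition}

\begin{proof}
Let $0<\ve\leq1$ and $\Psi(b,\ve)\pm v\in K_{A_*}$. Then $b\in E^{A_*}(\ve)$. Choose $i\geq0$ with $\sigma_{i+1}<\sqrt\ve\leq\sigma_i$, and put $R=\sigma_i$ and $k=i+N$.

We first find a patch near $b$. Since $f_i-f_0$ is bounded, $q(f_i(\cdot)-b)$ attains its minimum at some $u_0$. With $X_0=T_i(u_0)$ we then have $b-f_i(u_0)\in X_0^\perp$. Let $h=\|b-f_i(u_0)\|_{X_0}$. By Lemma \ref{est} (i),
$$-R^2\leq q(b-f(u_0))\leq-\tfrac12h^2+2\theta Rh+2\theta^2R^2,$$
so $h\leq2R$. Apply (d) to the ball about $u_0$, obtaining $u$, $X$ and $F$. By \eqref{flat}, the points of $F\cup\{u\}$ are within $d_i$-distance $6R$ of $u_0$. Lemma \ref{est} (i) gives $\|a-b\|_{X_0}\leq15R$ for $a\in f(F)$, and (a), (b) give $\delta(X,X_0)\leq(N+5)\theta$. Hence
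$$\|a-b\|_X\leq16R\quad\mbox{for all }a\in f(F)=f_k(F).$$

Write $v=(w_0,\alpha,\beta_0)$, and put $w=w_0-\alpha b$ and $\beta=\beta_0+\alpha q(b)-\lfloor w_0,b\rfloor$. Then
$$[v,\Psi(a,0)]=\alpha q(a-b)+\beta-\lfloor w,a-b\rfloor,\qquad Q(v)=2\alpha\beta-2q(w).$$
The assumption on $v$ says that $|\alpha|\leq1$ and $|[v,\Psi(a,0)]|\leq q(a-b)+\ve$ on $A_*$. Therefore $|\beta-\lfloor w,a-b\rfloor|\leq CR^2$ on $f(F)$. It follows that $|\beta|\leq CR^2+16R\|w\|_X$. By (d), it also follows that $y=w-\pi_Xw$ satisfies $\|y\|_X\leq C\sqrt\nu L^{N+1}R/\theta$. Since $-2q(w)=2\|y\|_X^2-\|w\|_X^2$, we conclude that
$$Q(v)\leq CR^2+32R\|w\|_X-\|w\|_X^2+2\|y\|_X^2\leq C\nu L^{2N+2}\theta^{-2}R^2.$$
Finally, $R^2\leq L^2\ve$.
\end{proof}

The set $A_*$ is flat at large scales. We remove these scales by a blow-up.

\begin{theorem}\label{example}
For $r\geq p\geq1$ and $\rho=r/p$ there is a maximally $q$-positive set $A\subseteq\R^{p,r}$ with
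$$\kappa(A)\leq1-c\,\rho^{-1-2/p}\Big(1+\frac{\ln\rho}{p}\Big)^{-2}.$$
In addition, $q(a-a')>0$ for all distinct $a,a'\in A$, and $q(a)/|a|\to\infty$ as $|a|\to\infty$ in $A$.
\end{theorem}

\begin{proof}
Fix $L$ large enough for the preceding statements. For $n\geq1$ let $U_n$ be a linear map which preserves $q$ and takes $T_n(0)$ to $\R^p\times\{0\}$. Put $A_n=L^nU_n(A_*-f(0))$. By Proposition \ref{small} and Lemma \ref{cone} (ii), $E^{A_n}$ satisfies \eqref{main} with $\kappa=\frac{\Lambda-1}{\Lambda+1}$ for $\ve_1,\ve_2\in(0,L^{2n}]$. The sets $A_n$ are graphs of nonexpansive maps which vanish at $0$. Along a subsequence these maps converge locally uniformly to a map $g$. Let $A$ be its graph.

Let $a=L^nU_n(f(u)-f(0))$ with $u\neq0$, and put $l=n-i(0,u)$. By Lemma \ref{est} (ii) and (a),
\begin{equation}\label{size}
|a|\leq3e^{\theta|l|}L^l,\qquad q(a)\geq L^{2l}/(16L^2).
\end{equation}
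Since $e^\theta\leq\sqrt L$, we get $|a|\leq3+3(16L^2q(a))^{3/4}$ on every $A_n$, and hence on $A$. So $q(a)/|a|\to\infty$ on $A$, which implies $|x|-|g(x)|\to\infty$. Lemma \ref{limit} now gives $1-\kappa(A)\geq1/\Lambda$. The asserted bound follows from
$$\nu\leq2\rho,\qquad L^N\leq L^2\nu^{1/p},\qquad N\leq3(1+p^{-1}\ln\rho).$$

It remains to prove strict positivity. Let distinct points $a,a'\in A$ be limits of $a_n,a_n'\in A_n$, with parameters $u_n\neq u_n'$. As $q(a_n)$ is bounded, \eqref{size} shows that $n-i(0,u_n)$ is bounded above for the indices with $u_n\neq0$. So $d_n(0,u_n)/\sigma_n$ is bounded, and (b) gives $\delta(T_n(0),T_n(u_n))\leq M$ for some $M$. With $l_n=n-i(u_n,u_n')$, Lemma \ref{est} (ii) and (a) yield
$$|a_n-a_n'|\leq3e^{M+\theta|l_n|}L^{l_n},\qquad q(a_n-a_n')\geq L^{2l_n}/(16L^2).$$
The first inequality bounds $l_n$ from below, and the second then gives $q(a-a')>0$.
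\end{proof}

Theorems \ref{lower1}, \ref{lower2} and \ref{example} combine as follows.

\begin{corollary}
The estimate \eqref{twosided} holds for all $r\geq p\geq1$. In particular,
$$c\,\frac pr\leq1-\kappa_{p,r}\leq C\,\frac pr\qquad\mbox{for }p\leq r\leq pe^p,$$
and for all $r\geq p\geq1$,
$$c\,(1+\ln\rho)^{-2}\leq\rho^{1+2/p}(1-\kappa_{p,r})\leq C\,(1+\ln\rho)^2.$$
\end{corollary}

\begin{proof}
The three theorems give \eqref{twosided}. If $p\geq\ln\rho$, then $\rho^{2/p}\leq e^2$ and $1+p^{-1}\ln\rho\leq2$. Otherwise $p^2\leq(\ln\rho)^2$.
\end{proof}

The case $r=p$ gives a statement about monotone operators, which should be compared with Proposition \ref{diff}.

\begin{corollary}
There is an absolute constant $\kappa_0<1$ such that, for every $p\geq1$, some strictly monotone homeomorphism of $\R^p$ has a biggest enlargement satisfying \eqref{main} with $\kappa=\kappa_0$.
\end{corollary}

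\begin{proof}
Regard the set $A$ of Theorem \ref{example} as a maximal monotone subset of $\R^p\times\R^p$. It is homeomorphic to $\R^p$. Both coordinate projections are injective on $A$ by strict positivity, and they are proper because $q(a)/|a|\to\infty$. By invariance of domain they are homeomorphisms onto $\R^p$.
\end{proof}

\begin{remark}
Two points are not settled here. Corollary \ref{threshold} does not decide whether $E^A$ can be additive when $p<r\leq31p+30$. For $r>pe^p$, we do not know the exact logarithmic factor in \eqref{twosided}.
\end{remark}

\end{document}
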